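# The Cost of Keeping a Law Gap-Free: An Asymptotically Tight Bound for Fixed k ≥ 9 Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A law is gap-free if some agent can be held responsible for every prohibited outcome. Shi and Naumov showed that, in a game with $k$ agents, minimum useful laws and minimum gap-free laws can both be approximated within factor $k$. This paper asks whether these guarantees survive when prohibited outcomes are reported one at a time, each enacted ban costs one unit, and repeals are free. For useful laws, the guarantee survives. For gap-free laws, it does not.

For every fixed $k\ge 9$, and for $k=2$, we prove that the best randomised competitive ratio against an oblivious adversary is $(k-1+o(1))\ln N$ as the number $N$ of actions grows. A polynomial-time algorithm attains this ratio, and the lower bound holds against unlimited computation. For $3\le k\le 8$, we prove the same lower bound only for polynomial-time algorithms, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

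## 1 Introduction

Suppose that a drone and a crane share a building site. The drone must fly along one of three corridors $c_1,c_2,c_3$, and the crane must swing into one of three sectors $s_1,s_2,s_3$. The site manager learns from incident reports which combinations are dangerous. The first three reports name $(c_1,s_1)$, $(c_2,s_2)$, and $(c_3,s_3)$.

The manager can respond with a ***law***, that is, a set of banned actions. It takes three bans to make every dangerous combination unlawful. Such a law is called ***useful*** (Shoham and Tennenholtz 1995). Shi and Naumov (2025) proposed a more permissive standard. If the manager bans only $s_1$, then corridor $c_1$ becomes a ***safe action*** of the drone. After an accident, either the crane has broken the law or the drone has passed over a safe action. Someone is responsible in both cases, so the law $\{s_1\}$ is ***gap-free***.

Now a fourth report names $(c_1,s_3)$, and corridor $c_1$ stops being safe. The manager bans $s_2$, which makes $c_2$ safe. A fifth report names $(c_2,s_3)$, so she bans $s_3$, which makes $c_3$ safe. She has enacted three bans, although the law $\{s_3\}$ would have served throughout. The worst ratio between the number of bans enacted and the number needed in hindsight is her ***competitive ratio***. It measures how stable a law can be when it is designed at run time.

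The manager faces two uncertainties. She does not know *which action to keep safe*, and this can cost a factor of about $\ln N$ when there are $N$ actions. She also does not know *which bans will keep that action safe*, and this costs a factor of at most $k-1$ when there are $k$ agents.

One might hope that the two losses do not multiply. Whenever the manager turns to a new safe action, she has all past reports and can compute the cheapest law that protects it. Given unlimited computation, she seems to pay the second factor only while the reports are teaching her a lot. We show that this hope is false for $k\ge 9$. The reports can teach her so slowly that she pays the second factor again and again.

**Contribution.** Section 2 formalises run-time law design. Section 3 gives, for every fixed $k\ge2$, a randomised polynomial-time designer with ratio $(k-1+o(1))\ln N$. Section 4 contains the main result, Theorem 6: *for fixed $k\ge9$, no randomised designer has a smaller leading constant, whatever its computational power*. The case $k=2$ is also tight. For $3\le k\le8$, we obtain the matching bound for polynomial-time designers under complexity assumptions. By comparison, useful laws can be maintained with ratio $k$.

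The main construction, Theorem 5, concerns hypergraphs alone. For fixed rank $r\ge8$, it produces $\Theta(\log^2 n)$ random batches of edges on $n$ vertices. About $n/r$ vertices cover all the batches together. Yet any set that is chosen from past batches and omits $\epsilon n$ vertices needs, in expectation, $\Omega(n)$ further vertices to cover the next batch.

**Novelty.** Shi and Naumov (2025) treat games whose prohibited outcomes are known in advance. They approximate minimum gap-free laws within factor $k$ and prove hardness within $k-1-\epsilon$ under the Unique Games Conjecture. Run-time norm synthesis has been studied before (Morales et al. 2013), but we know of no competitive analysis of gap-freeness.

Following the best of $M$ online algorithms is known to cost a factor $\Theta(\log M)$ (Azar, Broder, and Manasse 1993; Fiat et al. 1998). See Anand et al. (2022) and Antoniadis et al. (2023) for recent variants. These ideas give an $O(k\log N)$ upper bound here. Our designer uses the exponential weights of Buchbinder and Naor (2009) to get the right leading constant. Our conditional lower bound adapts Korman's (2004) idea of making an efficient online algorithm solve one hard covering instance many times.

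The new part is the unconditional product. For graphs, the tight ratio for online vertex cover under edge arrivals is 2 (Tang and Zhang 2026). For online set cover (Alon et al. 2009), unconditional randomised lower bounds were recently proved by Doron-Arad and Naor (2026) and Levin (2026). Those bounds grow with the instance and so require edges of unbounded size. We need an instance of fixed rank whose difficulty is renewed more than logarithmically many times.

The construction borrows three tools. The first is the analysis of biased long codes through juntas (Dinur and Safra 2005). The second is a coupling of biased sets, due for two groups of vertices to Karthik C. S. and Minzer (2026). The third is the standard four-query decoding of bilinear forms, an example of a locally decodable code (Katz and Trevisan 2000).

## 2 Formalisation

This section recalls the model of Shi and Naumov (2025), adds time to it, and fixes notation for hypergraphs. We write $[n]=\{1,\dots,n\}$.

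### 2.1 Games and Laws

**Definition 1.** An **arena** consists of a set of $k\ge2$ agents and a finite set $\Delta_a$ of actions for each agent $a$. A **profile** $\delta$ assigns an action $\delta_a\in\Delta_a$ to each agent. A **game** is an arena together with a set $\mathbb P$ of **prohibited** profiles. A **law** is a subset of $D=\bigcup_a\Delta_a$.

Different agents may share actions. The *support* $\mathcal S(\delta)$ is the set of actions that occur in $\delta$. A profile is *lawful* under $L$ if $\mathcal S(\delta)\cap L=\varnothing$.

**Definition 2.** Let $L$ be a law in a game.

1. $L$ is **useful** if no prohibited profile is lawful.
2. A pair $(a,d)$ with $d\in\Delta_a\setminus L$ is **safe** if no prohibited profile $\delta$ with $\delta_a=d$ is lawful.
3. Agent $a$ is **responsible** in $\delta\in\mathbb P$ if $\delta_a\in L$, or if $\delta$ is lawful and some pair $(a,d)$ is safe.
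4. $L$ is **gap-free** if every $\delta\in\mathbb P$ has a responsible agent.

We use gap-freeness only through the next lemma, a slight simplification of Shi and Naumov's characterisation. Appendix A.1 has the proof.

**Lemma 1.** *A law $L$ is gap-free if and only if $L=D$ or some pair is safe under $L$.*

### 2.2 Run-Time Design

**Definition 3.** A **designer** knows the arena and receives profiles $\delta^1,\dots,\delta^T$ one at a time. After receiving $\delta^t$, it outputs a law $L_t$ that is gap-free for $\mathbb P_t=\{\delta^1,\dots,\delta^t\}$. With $L_0=\varnothing$, its **cost** is
$$\mathrm{cost}=\sum_{t=1}^T|L_t\setminus L_{t-1}|.$$
Let $\mathrm{opt}$ be the minimum size of a gap-free law for $\mathbb P_T$. A randomised designer is **$\rho$-competitive** if $\mathbb E[\mathrm{cost}]\le\rho\cdot\mathrm{opt}$ for every sequence fixed in advance.

Let $\rho_k(N)$ be the infimum of all $\rho$ such that every arena with $k$ agents and at most $N$ actions has a $\rho$-competitive designer. A law that is gap-free for $\mathbb P_T$ is gap-free for each $\mathbb P_t$. Hence $\mathrm{opt}$ is also the least cost achievable with knowledge of the whole sequence.

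The corresponding problem for useful laws is easy. Whenever a lawful profile is reported, ban its support. These supports are pairwise disjoint and every useful law meets each of them, so the cost is at most $k$ times the size of a minimum useful law. This rule is deterministic and never repeals a ban. For gap-free laws, either restriction forces a linear ratio (see Appendix A.2).

**Theorem 1.** *Let $k,N\ge2$. In some arena with $k$ agents and at most $N$ actions, every deterministic designer has ratio at least $\lfloor N/2\rfloor$. In some such arena, every randomised designer that never repeals a ban has ratio at least $N/2$.*

From now on, designers may use both randomness and repeals. "Polynomial time" means expected polynomial time.

### 2.3 Hypergraphs

A hypergraph $(V,E)$ has *rank* $r$ if its edges are nonempty subsets of $V$ of size at most $r$. A *vertex cover* is a subset of $V$ that meets every edge, and $\tau(E)$ is the minimum size of one. For $B\subseteq V$, let $E-B$ be the set of edges disjoint from $B$. Thus, $\tau(E-B)$ is the number of vertices that must be added to $B$ to cover $E$.

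**Theorem 2 (Khot and Regev 2008).** *Assume the Unique Games Conjecture. For fixed $r\ge2$ and $\epsilon>0$, given a rank-$r$ hypergraph and a number $b$, it is NP-hard to distinguish $\tau(E)\le b$ from $\tau(E)>(r-\epsilon)b$.*

For $r\ge4$, the conjecture is not needed (Karthik C. S. and Minzer 2026). We use Theorem 2 only in Theorem 4.

## 3 Upper Bound

Our designer keeps one greedy law for every pair that might become safe, and moves between these laws at random.

### 3.1 Greedy Laws

**Definition 4.** For each agent $a$ and action $d\in\Delta_a$, the set $C_{a,d}$ is initially empty. Suppose that a profile $\delta$ arrives with $\delta_a=d$ and $\mathcal S(\delta)\cap C_{a,d}=\varnothing$. If $\mathcal S(\delta)=\{d\}$, then $C_{a,d}$ is discarded. Otherwise, $\mathcal S(\delta)\setminus\{d\}$ is added to it. The **greedy laws** are $D$ and the sets $C_{a,d}$ not yet discarded.

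**Lemma 2.** *At every time, all greedy laws are gap-free. At time $T$, the smallest has size at most $(k-1)\,\mathrm{opt}$.*

The proof is in Appendix B.1. In particular, factor $k-1$ is available when the prohibited profiles are known in advance.

### 3.2 Moving Between Greedy Laws

The next lemma bounds the price of not knowing which greedy law will end up smallest.

**Lemma 3.** *Let $M\ge3$. At each time $t\in[T]$, values $c_1(t),\dots,c_M(t)\in\{1,2,\dots\}\cup\{\infty\}$ are revealed. They are nondecreasing in $t$ and not all infinite. A player must then hold an index $j$ with $c_j(t)$ finite. Keeping the previous index $j$ costs $c_j(t)-c_j(t-1)$, and picking $j$ afresh costs $c_j(t)$. Some randomised polynomial-time strategy has expected total cost at most*
$$\bigl(\ln M+O(\sqrt{\ln M})\bigr)\min_j c_j(T).$$

There are at most $kN+1$ greedy laws, so the two lemmas give the following theorem. Appendices B.2 and B.3 contain the proofs.

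**Theorem 3.** *For every fixed $k\ge2$, there is a randomised polynomial-time designer with ratio $(k-1)\ln N+O(\sqrt{\ln N})$ in all arenas with $k$ agents and at most $N$ actions.*

## 4 Lower Bound

We first turn hypergraphs into games, which is enough to handle efficient designers. We then construct a sequence of hypergraphs on which unlimited computation does not help.

### 4.1 Reducing Vertex Cover to Run-Time Design

**Definition 5.** For a finite set $V$ and an integer $M\ge1$, the **block arena** has $k$ agents with the common action set $D=[M]\cup([M]\times V)$. The set $\{m\}\times V$ is **block** $m$. To *prohibit* a nonempty set of at most $k$ actions is to report, in a fixed order, all profiles with that support. We use three operations.

1. To **initialise** is to prohibit $\{d\}$ for every $d\in[M]\times V$.
2. To **post** an edge $e\subseteq V$ with $1\le|e|\le k-1$ is to prohibit $\{m\}\cup(\{m\}\times e)$ for every $m\in[M]$.
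3. To **retire** block $m$ is to prohibit $\{m\}$. A block is **live** until it is retired.

Informally, only the actions $m\in[M]$ can be safe, and making $m$ safe requires banning a vertex cover inside block $m$. Retiring the block makes those bans worthless. Appendix C.1 verifies this.

**Lemma 4.** *Suppose that a block arena has been initialised, the edges in $E$ have been posted, and some blocks, but not all, may have been retired. Then the sets $\{m\}\times C$, with $m$ live and $C$ a vertex cover of $(V,E)$, are gap-free, and every gap-free law contains one of them. In particular, $\mathrm{opt}=\tau(E)$.*

Suppose that we post one hypergraph and retire the blocks in random order. The designer must then pay for a vertex cover about $\ln M$ times. This gives the next theorem, proved in Appendix C.2.

**Theorem 4.**

1. *For every $k\ge2$, we have $\rho_k(N)\ge\ln N-O(1)$.*
2. *Fix $k\ge3$ and $c<k-1$. Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no randomised polynomial-time designer is $(c\ln N)$-competitive in all $k$-agent arenas with a sufficiently large number $N$ of actions.*

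### 4.2 Hiding a Vertex Cover

On the sequence just described, an unrestricted designer can compute a minimum cover and reuse it in each new block. To prevent this, we must keep posting edges that defeat its current cover without spoiling a small hidden one.

Fix integers $r\ge8$ and $s\ge1$, and a map $g:[r]\to\{0,1\}^2$ that takes each value at least twice. This map divides the $r$ positions of an edge into four groups, and it is the reason for the condition $k\ge9$.

For an integer $\ell$, let $\Omega=\{0,1\}^\ell$ and let $W$ be the set of all maps $w:\Omega\to[rs]$. Put
$$A(w)=\{\sigma\in\Omega\mid w(\sigma)\le s+1\}.$$
For uniform $w$, this set contains each string independently with probability $(1+1/s)/r$. For $t\in[\ell]$, a *$t$-pair* consists of two strings that differ only in coordinate $t$.

**Definition 6.** A tuple $(A_1,\dots,A_r)$ of subsets of $\Omega$ is **$t$-blocking** if it has the following property. Whenever four strings $\sigma^b$, indexed by $b\in\{0,1\}^2$, lie in one $t$-pair and are not all equal, there is $j\in[r]$ with $\sigma^{g(j)}\in A_j$. A tuple $(w_1,\dots,w_r)\in W^r$ is $t$-blocking if $(A(w_1),\dots,A(w_r))$ is.

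The next lemma, proved in Appendix C.3, says that no dense subset of $W$ avoids all blocking tuples.

**Lemma 5.** *For every $\alpha\in(0,1)$ there is $\ell=\ell(r,s,\alpha)$ with the following property. For every $U\subseteq W$ with $|U|\ge\alpha|W|$, some tuple in $U^r$ is $t$-blocking for some $t\in[\ell]$.*

We now place a copy of $W$ at each $\ell$-tuple of inputs to a secret bilinear form.

**Definition 7.** For an integer $h$, let $Q=\mathbb F_2^h\times\mathbb F_2^h$ and $V=Q^\ell\times W$. Fix $(u,v)\in Q$. For $\mathbf x\in Q^\ell$, $t\in[\ell]$, and $b\in\{0,1\}^2$, obtain $\mathbf x^{t,b}$ from $\mathbf x$ by adding $(b_1u,b_2v)$ to its $t$-th entry. Let $E(u,v)$ consist of the edges
$$\bigl\{(\mathbf x^{t,g(j)},w_j)\mid j\in[r]\bigr\}$$
for all $\mathbf x\in Q^\ell$, all $t\in[\ell]$, and all $t$-blocking tuples $(w_1,\dots,w_r)$.

Let $R=\lfloor h^2/4\rfloor$. Choose a matrix $z\in\mathbb F_2^{h\times h}$ and pairs $(u_1,v_1),\dots,(u_R,v_R)\in Q$ uniformly and independently. The $i$-th **batch** is
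$$E_i=\begin{cases}E(u_i,v_i),&\text{if }u_i^{\top}zv_i=1,\\ \varnothing,&\text{otherwise.}\end{cases}$$

The matrix $z$ determines a small cover of all batches. Each batch discloses at most one of its $h^2$ bits, while $\log|V|$ is only linear in $h$. The cover can therefore stay hidden for far more than $\log|V|$ batches. Appendix C.4 proves the following precise statement.

**Theorem 5.** *Fix $r\ge8$ and $\epsilon\in(0,1)$. There are constants $\kappa>2$ and $\beta>0$ such that the following holds for all sufficiently large $h$. There are a set $V$ with $2^h\le|V|\le\kappa^h$ and random rank-$r$ edge sets $E_1,\dots,E_R$ on $V$, where $R=\lfloor h^2/4\rfloor$, with two properties.*

1. *Always, $\tau(E_1\cup\dots\cup E_R)\le(1+\epsilon)|V|/r$.*
2. *For every $i\in[R]$, every possible value of $(E_1,\dots,E_{i-1})$, and every $B\subseteq V$ with $|B|\le(1-\epsilon)|V|$,*
$$\mathbb E\bigl[\tau(E_i-B)\mid E_1,\dots,E_{i-1}\bigr]\ge\beta|V|.$$

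### 4.3 Multiplying the Two Losses

Take $r=k-1$ and $h$ proportional to $\ln N$. Post the batches one by one in a block arena. After each batch, retire each live block with a small probability $\eta\approx(\ln N)/R$.

The designer has two options in each round. It can hold almost $|V|$ bans in live blocks, and then lose about $\eta|V|$ of them to retirement. Or it can hold fewer, and then pay at least $\beta|V|$ in expectation to repair its law. Since $R$ has order $\ln^2N$, we have $\eta\ll\beta$. So the designer pays at least about $\eta R|V|\approx|V|\ln N$, while the optimum is at most about $|V|/(k-1)$. Appendix C.5 gives the full proof.

**Theorem 6.** *Fix $k\ge9$ and $0<c<k-1$. There is $\gamma>0$ such that, for all sufficiently large $N$, some arena with $k$ agents and at most $N$ actions has no randomised designer that satisfies*
$$\mathbb E[\mathrm{cost}]\le c\ln N\cdot\mathrm{opt}+N^\gamma$$
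*on every sequence. This remains true if the designer is charged only the first time it bans each action.*

Theorem 6 assumes nothing about running time or complexity classes. Together with Theorem 3 and the first item of Theorem 4, it determines the ratio.

**Corollary 1.** *For $k=2$ and for every fixed $k\ge9$,*
$$\rho_k(N)=(k-1+o(1))\ln N\qquad\text{as }N\to\infty.$$

## 5 Conclusion

For a fixed number of agents, useful and gap-free laws both have constant-factor approximations when the prohibited outcomes are known in advance. Only the guarantee for useful laws carries over to run time. For gap-free laws and fixed $k\ge9$, the cost of choosing a safe action and the cost of protecting it multiply, with no saving in the leading constant.

Two limitations remain. For $3\le k\le8$ and unlimited computation, our results place the leading constant only between $1$ and $k-1$. Also, the constants in Theorem 5 are very large, so Theorem 6 says little about small games or about $k$ growing with $N$.

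---

# Technical Appendix

## A Supplementary to Section 2

### A.1 Proof of Lemma 1

($\Leftarrow$) Every unlawful prohibited profile has a responsible agent. If $L=D$, there are no other prohibited profiles. If $(a,d)$ is safe, then $a$ is responsible in all the others.

($\Rightarrow$) Let $L\ne D$ be gap-free. If some prohibited profile is lawful, then its responsible agent belongs to a safe pair. Otherwise, take any $d\in D\setminus L$ and any agent $a$ with $d\in\Delta_a$. The pair $(a,d)$ is safe. ∎

### A.2 Proof of Theorem 1

We use Definition 5 and Lemma 4, which do not depend on this theorem.

*Deterministic designers.* Take the block arena with $|V|=1$ and $M=\lfloor N/2\rfloor$. Initialise it and post the edge $V$. By Lemma 4, the law must contain a live block. Keep retiring such a block until only one block is live. Every block is then banned at some time, so the cost is at least $M$, whereas $\mathrm{opt}=1$. The designer is deterministic, so this sequence can be fixed in advance.

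*Designers without repeals.* Let all agents share $N$ actions, and single out two of them, $d$ and $d'$. Prohibit the singleton of every other action, and then prohibit $\{d,d'\}$. By Lemma 1, the law now contains $d$ or $d'$.

Choose one of these two actions uniformly and prohibit its singleton. Banning only the chosen action makes the other one safe, so $\mathrm{opt}=1$. With probability at least $1/2$, however, the other action is already banned. No pair can then be safe, and the designer must ban all $N$ actions. Thus, one of the two sequences has expected cost at least $N/2$. ∎

## B Supplementary to Section 3

### B.1 Proof of Lemma 2

A set $C_{a,d}$ that has not been discarded omits $d$ and meets the support of every reported profile with $\delta_a=d$. So $(a,d)$ is safe under it. By Lemma 1, all greedy laws are gap-free.

Let $L$ be a minimum gap-free law at time $T$. If $L=D$, then $L$ is itself a greedy law. Otherwise, some pair $(a,d)$ is safe under $L$. Then no reported profile has support $\{d\}$, so $C_{a,d}$ is never discarded. The sets added to $C_{a,d}$ are pairwise disjoint and have size at most $k-1$. Since $d\notin L$, the law $L$ meets each of them. Hence $|C_{a,d}|\le(k-1)|L|$. ∎

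### B.2 Proof of Lemma 3

*The weights.* Let $Y=\lceil\sqrt{\ln M}\rceil$ and $\theta=1/(YM)$. Let $\varphi$ vanish on $[0,Y]$ and interpolate linearly between the values
$$\varphi(Y+i/Y)=\theta\bigl((1+1/Y)^i-1\bigr),\qquad i=0,1,2,\dots$$
The piece that starts at $Y+i/Y$ has slope $\theta(1+1/Y)^i$. Thus, away from the breakpoints,
$$0\le\varphi'\le\varphi+\theta.\tag{1}$$
Define $y^*$ by $\varphi(y^*)=1$. Since $\ln(1+1/Y)\ge1/(Y+1)$,
$$y^*\le Y+1+(1+1/Y)\ln(1+YM)=\ln M+O(\sqrt{\ln M}).\tag{2}$$

For $t\ge1$, let $\Lambda_t$ be the unique solution of $\sum_j\varphi(\Lambda_t/c_j(t))=1$, where $\Lambda/\infty=0$. Set $\Lambda_0=0$ and $c_j(0)=c_j(1)$. Then $\Lambda_t$ is nondecreasing in $t$, and
$$\Lambda_T\le y^*\min_jc_j(T).\tag{3}$$

*The strategy.* At time $t$, put
$$x_j=\varphi\Bigl(\frac{\Lambda_{t-1}}{c_j(t-1)}\Bigr),\qquad \tilde x_j=\varphi\Bigl(\frac{\Lambda_{t-1}}{c_j(t)}\Bigr),\qquad x'_j=\varphi\Bigl(\frac{\Lambda_t}{c_j(t)}\Bigr).$$
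We have $\tilde x_j\le\min(x_j,x'_j)$. A player holding $j$ keeps it with probability $\tilde x_j/x_j$. Otherwise, and always at time 1, the player picks an index afresh with probabilities proportional to $x'_j-\tilde x_j$.

By induction on $t$, index $j$ is kept with probability $\tilde x_j$, picked with probability $x'_j-\tilde x_j$, and so held with probability $x'_j$. The equation for $\Lambda_t$ is piecewise linear, with rational coefficients and polynomially many relevant pieces. The strategy therefore runs in polynomial time.

*The cost of picking.* Indices with $c_j(t)=\infty$ are neither kept nor picked, and we omit them from the costs. By (1), the expected cost of picking at time $t$ is
$$\sum_jc_j(t)(x'_j-\tilde x_j)\le(\Lambda_t-\Lambda_{t-1})\sum_j(x'_j+\theta)\le(1+1/Y)(\Lambda_t-\Lambda_{t-1}).$$

*The cost of keeping.* Define
$$\Psi_t(\Lambda)=\sum_j\int_{c_j(t)}^\infty\varphi(\Lambda/\xi)\,d\xi.$$
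This is finite because $\varphi$ vanishes on $[0,Y]$. For $0<\Lambda\le\Lambda_t$, differentiating and substituting $y=\Lambda/\xi$ gives
$$\Psi_t'(\Lambda)=\sum_j\int_0^{\Lambda/c_j(t)}\frac{\varphi'(y)}{y}\,dy\le\frac1Y\sum_j\varphi\Bigl(\frac{\Lambda}{c_j(t)}\Bigr)\le\frac1Y.$$
Since $\varphi$ is nondecreasing, the expected cost of keeping at time $t$ is
$$\begin{aligned}\sum_j\tilde x_j\bigl(c_j(t)-c_j(t-1)\bigr)&\le\Psi_{t-1}(\Lambda_{t-1})-\Psi_t(\Lambda_{t-1})\\&\le\Psi_{t-1}(\Lambda_{t-1})-\Psi_t(\Lambda_t)+\frac{\Lambda_t-\Lambda_{t-1}}Y.\end{aligned}$$

Sum both costs over $t$, using $\Psi_0(0)=0$ and $\Psi_T\ge0$. The total is at most $(1+2/Y)\Lambda_T$. The lemma follows from (2) and (3). ∎

### B.3 Proof of Theorem 3

While some greedy law is empty, output the empty law at no cost. From the first time when none is empty, apply Lemma 3 with $M=kN+1$. Let $c_j(t)$ be the size of the $j$-th greedy law, and let it be $\infty$ for discarded or unused indices. Output the law whose index the player holds.

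Greedy laws only grow, so the designer pays no more than the player. By Lemma 2, every output is gap-free and $\min_jc_j(T)\le(k-1)\,\mathrm{opt}$. Finally, $\ln M=\ln N+O(1)$ for fixed $k$. ∎

## C Supplementary to Section 4

### C.1 Proof of Lemma 4

Let $m$ be live and let $C$ be a vertex cover. The only prohibited sets that contain $m$ are $\{m\}\cup(\{m\}\times e)$ for $e\in E$. The law $\{m\}\times C$ meets them all and omits $m$. So $(a,m)$ is safe for every agent $a$, and this law is gap-free.

Conversely, let $L$ be gap-free. The claim is clear if $L=D$. Otherwise, Lemma 1 gives a safe pair $(a,d)$. The singleton $\{d\}$ cannot have been prohibited, so $d=m$ for a live block $m$. For each $e\in E$, the set $\{m\}\cup(\{m\}\times e)$ has at most $k$ elements. It is therefore the support of a prohibited profile with $\delta_a=m$. This profile is unlawful and $m\notin L$, so $L$ meets $\{m\}\times e$. Hence $\{y\in V\mid(m,y)\in L\}$ is a vertex cover. ∎

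### C.2 Proof of Theorem 4

Let $(V,E)$ have rank $k-1$. Initialise the block arena, post $E$, and retire all blocks but one in uniformly random order. By Lemma 4, $\mathrm{opt}=\tau(E)$.

For $i=M,\dots,2$, consider the moment just before a retirement when $i$ blocks are live. By Lemma 4, the law contains a set $\{m_i\}\times C_i$, where $m_i$ is live and $C_i$ is a vertex cover. Given the past, $m_i$ is retired next with probability $1/i$. The sets $\{m_i\}\times C_i$ for which this happens lie in different blocks, and all their elements have been banned. Therefore,
$$\mathbb E[\mathrm{cost}]\ge\sum_{i=2}^M\frac{\mathbb E|C_i|}{i}\ge(\ln M-1)\,\mathbb E\bigl[\min_i|C_i|\bigr].\tag{4}$$

For item 1, take one vertex, one edge, and $M=\lfloor N/2\rfloor$.

For item 2, suppose that such a designer exists, and choose $c<c'<c''<k-1$. Given a hypergraph with $n$ vertices, take $M=(n+1)^b$, so that $N=(n+1)^{b+1}$. For a large enough constant $b$, inequality (4) yields
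$$\mathbb E\bigl[\min_i|C_i|\bigr]\le\frac{c\ln N}{\ln M-1}\,\tau(E)\le c'\tau(E).$$
For fixed $k$ and $b$, we can simulate the designer and find the sets $C_i$ in polynomial time. By Markov's inequality, one run finds a cover of size at most $c''\tau(E)$ with probability at least $1-c'/c''$. Repeating the simulation and cutting off overlong runs puts the gap problem of Theorem 2 in BPP, for $r=k-1$ and $r-\epsilon>c''$. This contradicts the assumptions. ∎

### C.3 Proof of Lemma 5

Let $\mu_q$ be the distribution of a set $A\subseteq\Omega$ that contains each element independently with probability $q$. The *total influence* $I_q(\mathcal F)$ of a family $\mathcal F\subseteq2^\Omega$ is the expected number of $\sigma\in\Omega$ such that exactly one of $A$ and $A\triangle\{\sigma\}$ lies in $\mathcal F$. We use two published facts, which hold for every finite set $\Omega$. Both also appear in Dinur and Safra (2005).

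- **(Margulis 1974; Russo 1981.)** If $\mathcal F$ is closed under subsets, then $\frac{d}{dq}\mu_q(\mathcal F)=-I_q(\mathcal F)$.
- **(Friedgut 1998.)** For all $p\in(0,1/2)$ and $I,\theta>0$, there is an integer $K$, independent of $\Omega$, with the following property. If $q\in[p,1-p]$ and $I_q(\mathcal F)\le I$, then there are a set $J\subseteq\Omega$ with $|J|\le K$ and a family $\mathcal J$ such that membership of $A$ in $\mathcal J$ depends only on $A\cap J$, and $\mu_q(\mathcal F\triangle\mathcal J)\le\theta$.

Put $p=1/r$ and $p'=p+1/(rs)$. Take $K$ from Friedgut's theorem with $I=rs$ and $\theta=\alpha/(6r)$, and set
$$\ell=K^2+9r^{K+2}.$$
Given $U$, let $\mathcal F=\{A\mid A\subseteq A(w)\text{ for some }w\in U\}$. This family is closed under subsets, and $\mu_{p'}(\mathcal F)\ge\alpha$. Enlarging the sets of a blocking tuple keeps it blocking. It therefore suffices to find a blocking tuple in $\mathcal F^r$.

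*Step 1: most sets that avoid a few fixed strings belong to $\mathcal F$.* By the first fact and the mean value theorem, some $q\in[p,p']$ has $I_q(\mathcal F)\le rs$. Also, $\mu_q(\mathcal F)\ge\alpha$. Take $J$ and $\mathcal J$ from Friedgut's theorem. Then $\mu_q(\mathcal J)\ge\alpha/2$, so
$$\mu_q(A\notin\mathcal F\mid A\in\mathcal J)\le\frac1{3r}.$$
Hence some $J_0\subseteq J$ satisfies $\mu_q(A\notin\mathcal F\mid A\cap J=J_0)\le1/(3r)$. As $\mathcal F$ is closed under subsets, replacing $J_0$ by $\varnothing$ and $q$ by $p$ cannot increase this probability. Writing $\nu$ for $\mu_p$ conditioned on $A\cap J=\varnothing$, we get
$$\nu(A\notin\mathcal F)\le\frac1{3r}.\tag{5}$$

*Step 2: choosing the coordinate.* Let $J_t$ be obtained by flipping coordinate $t$ in every string of $J$. Call $t$ *clean* if no two strings of $J$ at Hamming distance at most two differ in coordinate $t$. At most $K^2$ coordinates are not clean, so at least $9r^{K+2}$ are clean. The sets $J_t$ for clean $t$ are disjoint from $J$ and from each other.

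Let $F_t$ be the event $J_t\subseteq A$. We claim that some clean $t$ satisfies
$$\nu(A\notin\mathcal F\mid F_t)\le\frac2{3r}.\tag{6}$$
If $J=\varnothing$, this follows from (5). Otherwise, the events $F_t$ for clean $t$ are independent under $\nu$, and each has probability $p_0=p^{|J|}\ge r^{-K}$. The functions $(\mathbf 1_{F_t}-p_0)/\sqrt{p_0(1-p_0)}$ are thus orthonormal. Bessel's inequality, applied to the indicator of $A\notin\mathcal F$, gives
$$\sum_{t\text{ clean}}p_0\bigl(\nu(A\notin\mathcal F\mid F_t)-\nu(A\notin\mathcal F)\bigr)^2\le1.$$
So one of the squared differences is at most $1/(9r^2)$. Together with (5), this proves (6). Fix such a $t$.

*Step 3: coupling $r$ sets.* Each value of $g$ is taken at least twice. Hence there is a permutation $j\mapsto j^+$ of $[r]$ with $j^+\ne j$ and $g(j^+)=g(j)$ for all $j$. Start with empty sets $A_1,\dots,A_r$, and treat the $t$-pairs independently as follows.

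- If the pair meets $J$, then one of its strings is in $J$ and the other is in $J_t$. Put the string in $J_t$ into every set.
- Otherwise, write the pair as $\{\sigma,\sigma'\}$ and choose $j\in[r]$ uniformly. With probability $p$, put both strings into $A_j$. With probability $1-p$, put $\sigma$ into $A_j$ and $\sigma'$ into $A_{j^+}$.

On a pair of the second kind, a given set receives both strings with probability $p^2$. It receives only $\sigma$ with probability $p(1-p)$, and likewise only $\sigma'$. Therefore, each $A_j$ has distribution $\nu(\cdot\mid F_t)$. By (6) and the union bound, all $r$ sets lie in $\mathcal F$ with probability at least $1/3$.

It remains to check that the tuple is always $t$-blocking. Take four strings $\sigma^b$ in one $t$-pair, not all equal.

Case 1: the pair meets $J$. Then some $\sigma^b$ lies in $J_t$, and so in every set. Any $j$ with $g(j)=b$ works.

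Case 2: the pair avoids $J$. Then it is contained in $A_j\cup A_{j^+}$ for the chosen $j$. Since $g(j)=g(j^+)$, either $j$ or $j^+$ works. ∎

### C.4 Proof of Theorem 5

Use Definition 7 with $s=\lceil1/\epsilon\rceil$ and with $\ell=\ell(r,s,\epsilon/2)$ from Lemma 5. Then $|V|=4^{h\ell}|W|$, so the size bounds hold with $\kappa=4^\ell|W|$.

**Item 1.** Write $f(x,y)=x^\top zy$. For $\mathbf x\in Q^\ell$, let $f(\mathbf x)\in\Omega$ be the result of applying $f$ to each entry. The set
$$C_z=\{(\mathbf x,w)\in V\mid f(\mathbf x)\in A(w)\}$$
has exactly $(1+1/s)|V|/r\le(1+\epsilon)|V|/r$ elements.

Consider an edge of $E(u,v)$, where $u^\top zv=1$, given by $\mathbf x$, $t$, and $(w_1,\dots,w_r)$. The four strings $\sigma^b=f(\mathbf x^{t,b})$ agree outside coordinate $t$. If $(x,y)$ is the $t$-th entry of $\mathbf x$, then their $t$-th bits sum in $\mathbb F_2$ to
$$\sum_{b\in\{0,1\}^2}(x+b_1u)^\top z\,(y+b_2v)=u^\top zv=1.$$
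So the four strings are not all equal. By Definition 6, $\sigma^{g(j)}\in A(w_j)$ for some $j$. The $j$-th vertex of the edge then lies in $C_z$. Hence $C_z$ covers every batch.

**Item 2.** Fix $i$ and $B$. Condition on the pairs $(u_{i'},v_{i'})$ and the bits $u_{i'}^\top zv_{i'}$ for all $i'<i$. This *history* determines $E_1,\dots,E_{i-1}$, so it suffices to prove the bound for each history.

*Step 1: one blocking tuple survives in many places.* For $\mathbf x\in Q^\ell$, let $U_{\mathbf x}=\{w\mid(\mathbf x,w)\notin B\}$. These sets have average density at least $\epsilon$ in $W$. So at least an $\epsilon/2$ fraction of them have density at least $\epsilon/2$, and Lemma 5 applies to each of those. By the pigeonhole principle, there are a coordinate $t$ and a $t$-blocking tuple $(w_1,\dots,w_r)$ such that
$$G=\{\mathbf x\in Q^\ell\mid w_1,\dots,w_r\in U_{\mathbf x}\}$$
has density at least $\lambda=\epsilon/(2\ell|W|^r)$. The constant $\lambda$ does not depend on $h$.

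*Step 2: many edges avoid $B$.* For $(u,v)\in Q$, let $\psi(u,v)$ be the fraction of $\mathbf x\in Q^\ell$ such that all four tuples $\mathbf x^{t,b}$ lie in $G$.

Fix all entries of $\mathbf x$ except the $t$-th. Let $\chi(x,y)$ indicate whether $\mathbf x\in G$ when that entry is $(x,y)$. For uniform and independent $x,y,u,v$, the vectors $x$, $x'=x+u$, $y$, and $y'=y+v$ are also uniform and independent. Two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathbb E\,\chi(x,y)\chi(x',y)\chi(x,y')\chi(x',y')&=\mathbb E_{x,x'}\bigl(\mathbb E_y\,\chi(x,y)\chi(x',y)\bigr)^2\\&\ge\Bigl(\mathbb E_y\bigl(\mathbb E_x\,\chi(x,y)\bigr)^2\Bigr)^2\ge(\mathbb E\chi)^4.\end{aligned}$$
Averaging over the other entries and using convexity,
$$\mathbb E_{u,v}\,\psi(u,v)\ge\lambda^4.\tag{7}$$

Each $\mathbf x$ counted by $\psi(u,v)$ gives an edge $\{(\mathbf x^{t,g(j)},w_j)\mid j\in[r]\}$ of $E(u,v)-B$. For each $j$, the map $\mathbf x\mapsto\mathbf x^{t,g(j)}$ is injective. So one vertex covers the edges of at most $r$ such tuples $\mathbf x$. Consequently,
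$$\tau(E(u,v)-B)\ge\frac{\psi(u,v)\,|Q|^\ell}{r}.\tag{8}$$

*Step 3: the next bit is almost always unknown.* Call $(u,v)$ *stale* if the matrix $uv^\top$ lies in the span of the matrices $u_{i'}v_{i'}^\top$ with $i'<i$. We claim that less than a $2^{1-h/2}$ fraction of all pairs are stale.

Suppose not. Then at least $2^{h/2}$ vectors $u$ each form a stale pair with at least $2^{h/2}$ vectors $v$. Choose $\lceil h/2\rceil$ linearly independent such $u$. For each of them, choose $\lceil h/2\rceil$ linearly independent partners $v$. The resulting matrices $uv^\top$ are linearly independent, and there are at least $h^2/4$ of them. But they lie in a space of dimension at most $i-1<h^2/4$. This contradiction proves the claim.

Given the history, $z$ is uniform among the solutions of the recorded linear equations, and $(u_i,v_i)$ is uniform and independent of $z$. If this pair is not stale, then $u_i^\top zv_i=1$ with probability $1/2$. By (7), (8), and $\psi\le1$,
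$$\mathbb E\bigl[\tau(E_i-B)\mid\text{history}\bigr]\ge\frac12\bigl(\lambda^4-2^{1-h/2}\bigr)\frac{|Q|^\ell}{r}.$$
For sufficiently large $h$, this is at least $\beta|V|$, where $\beta=\lambda^4/(4r|W|)$. ∎

### C.5 Proof of Theorem 6

Let $r=k-1$, and choose $\epsilon\in(0,1)$ such that
$$c<\frac{(1-\epsilon)^2}{1+\epsilon}\,r.\tag{9}$$
Take $\kappa$ and $\beta$ from Theorem 5, and apply that theorem with $h=\lfloor\epsilon\ln N/(2\ln\kappa)\rfloor$. Put $n=|V|$ and $\gamma=\epsilon/(4\log_2\kappa)$. For large $N$,
$$N^\gamma\le n\le N^{\epsilon/2}\qquad\text{and}\qquad R=\Theta(\ln^2N).$$
Use the block arena with $M=\lfloor N/(n+1)\rfloor\ge N^{1-\epsilon/2}/3$ blocks. It has at most $N$ actions. Define $\eta$ by $(1-\eta)^R=N^{\epsilon-1}$. Then
$$\eta=o(1)\qquad\text{and}\qquad\eta R=(1-\epsilon-o(1))\ln N.\tag{10}$$

*The sequence.* Initialise the arena and run $R$ rounds. In round $i$, first post the edges of $E_i$ in a fixed order. Then retire each live block independently with probability $\eta$. This random sequence does not depend on the designer.

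The probability $\pi$ that no block survives all rounds satisfies
$$\pi=(1-N^{\epsilon-1})^M\le\exp(-N^{\epsilon/2}/3).$$
We always have $\mathrm{opt}\le N$. Hence, by Lemma 4 and item 1 of Theorem 5,
$$\mathbb E[\mathrm{opt}]\le\frac{(1+\epsilon)n}{r}+\pi N=\frac{(1+\epsilon)n}{r}+o(1).\tag{11}$$

Fix a designer. Let $Z_i$ be the set of actions that it has banned at least once before round $i$, and let $Z=Z_{R+1}$ be the set of actions that it ever bans. Under either way of charging, $\mathrm{cost}\ge|Z|$. Let $X_i$ count the elements of $Z_i$ in blocks that are live at the start of round $i$. Put $P_i=\Pr[X_i>(1-\epsilon)n]$. We bound $\mathbb E|Z|$ in two ways.

*Loss to retirement.* Each action counted by $X_i$ has its block retired in round $i$ with conditional probability $\eta$. A block is retired at most once. Therefore,
$$\mathbb E|Z|\ge\eta\sum_{i=1}^R\mathbb E X_i\ge(1-\epsilon)\,\eta n\sum_{i=1}^RP_i.\tag{12}$$

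*Loss to new edges.* Let
$$B_i=\{y\in V\mid(m,y)\in Z_i\text{ for some }m\text{ live at the start of round }i\}.$$
Then $|B_i|\le X_i$. Consider the event that some block is live at the start of round $i$ and $X_i\le(1-\epsilon)n$. Its probability is at least $1-\pi-P_i$.

On this event, Lemma 4 shows that the law in force after $E_i$ is posted contains a set $\{m\}\times C$, where $m$ is live and $C$ covers $E_i$. The set $C\setminus B_i$ covers $E_i-B_i$, and $\{m\}\times(C\setminus B_i)$ is disjoint from $Z_i$. Thus,
$$|Z_{i+1}\setminus Z_i|\ge\tau(E_i-B_i).$$

Both the event and $B_i$ are determined by $E_1,\dots,E_{i-1}$, the earlier retirements, and the designer's random bits. The retirements and the random bits are independent of all batches. So item 2 of Theorem 5 still applies after conditioning on them. Summing over the rounds,
$$\mathbb E|Z|\ge\beta n\sum_{i=1}^R(1-\pi-P_i).\tag{13}$$

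*Combining the losses.* Multiply (13) by $(1-\epsilon)\eta/\beta$ and add it to (12). The terms $P_i$ cancel, and we obtain
$$(1+\eta/\beta)\,\mathbb E|Z|\ge(1-\epsilon)(1-\pi)\,\eta R\,n.$$
Since $\beta$ is constant, (10) gives
$$\mathbb E[\mathrm{cost}]\ge\bigl((1-\epsilon)^2-o(1)\bigr)\,n\ln N,\tag{14}$$
where the error term does not depend on the designer.

Suppose that the designer satisfied the inequality of the theorem on every sequence. Averaging over our random sequence, and using (11) and $N^\gamma\le n$, we would get
$$\mathbb E[\mathrm{cost}]\le\Bigl(\frac{c(1+\epsilon)}{r}+o(1)\Bigr)\,n\ln N.$$
By (9), this contradicts (14) for all sufficiently large $N$. ∎
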